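\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title[One-sided inverse curvature]{One-sided inverse curvature and superconcentration beyond the Gaussian measure. Applications to spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tanguy's inverse curvature criterion bounds a Gaussian variance through an estimate, at all times, on the whole Hessian along the Ornstein--Uhlenbeck semigroup. We show that the mean gradient, the mean Hessian and the negative part of the Hessian suffice. When they are small, Poincar\'e's inequality improves by a logarithmic factor of optimal order, with exponential tails for Lipschitz functions. This holds for every Lipschitz image of the Gaussian measure with bounded local dependence. For independent blocks, the diagonal of the Hessian may be replaced by any positive semidefinite completion. As applications we obtain superconcentration, at all temperatures, for Ising spin glasses with suitable symmetric couplings on arbitrary hypergraphs, and for the gauge glass on arbitrary graphs, when there are many more interactions than spins.
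\end{abstract}
\maketitle

\section{Introduction}

Following Chatterjee \cite{Ch}, a function is called superconcentrated when its variance is much smaller than the bound given by Poincar\'e's inequality. Tanguy \cite{T1} approached this property through Gamma calculus. Let $\gamma_n$ be the standard Gaussian measure and $(P_t)_{t\ge0}$ the Ornstein--Uhlenbeck semigroup. His main theorem states that the criterion
\begin{equation}\label{IC}
\int\Gamma_2(P_tf)\,d\gamma_n\le\int\Gamma(P_tf)\,d\gamma_n+\psi(t),\qquad t\ge0,
\end{equation}
implies
\begin{equation}\label{Tan}
\Var_{\gamma_n}(f)\le\Big|\int\nabla f\,d\gamma_n\Big|^2+4\int_0^\infty e^{-2t}\int_t^\infty e^{2s}\psi(s)\,ds\,dt .
\end{equation}
For the best $\psi$, namely $\int\|\Hess P_tf\|^2d\gamma_n$, this is an equality. All the difficulty therefore lies in finding $\psi$. Moreover, the proof uses the exact commutation between $\nabla$ and $P_t$, which is a Gaussian property. We address both points.

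We write $\|\cdot\|$ for the Hilbert--Schmidt norm and $M=M_+-M_-$ for the decomposition of a symmetric matrix into its positive and negative parts. Our first result says that control of the negative part of the Hessian, at one time, improves the criterion at all times.

\begin{thm}\label{A}
There are universal constants $C>0$ and $c\in(0,1)$ with the following property. Let $f$ and its first two derivatives belong to $L^2(\gamma_n)$, and let $\delta>0$ satisfy
\[
\Big\|\int\Hess f\,d\gamma_n\Big\|^2+\int\|(\Hess P_1f)_-\|^2d\gamma_n\le\delta .
\]
\begin{enumerate}
\item If \eqref{IC} holds, then \eqref{IC} and \eqref{Tan} hold with $\psi$ replaced by
\[
\psi_\delta(s)=\inf_{0\le r\le s}e^{-4(s-r)}\psi(r)^{1-\theta(s-r)}(C\delta)^{\theta(s-r)},\qquad\theta(v)=c\min(v,1).
\]
\item With no assumption of the form \eqref{IC}, if $\int|\nabla f|^2d\gamma_n\le L^2$, then
\[
\Var_{\gamma_n}(f)\le\Big|\int\nabla f\,d\gamma_n\Big|^2+\frac{CL^2}{\log(e+L^2/\delta)}.
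\]
\end{enumerate}
\end{thm}

The choice $r=s$ gives $\psi_\delta\le\psi$, so Theorem \ref{A} contains \eqref{Tan}. Our main results carry the one-sided criterion to measures that need be neither Gaussian nor products.

\begin{defn}
Let $D\ge1$ be an integer. A probability measure $\mu$ on $\R^m$ is \emph{$D$-local} if it is the image of some $\gamma_n$ under a $1$-Lipschitz map $u:\R^n\to\R^m$ of the following kind. Each component $u_a$ depends only on the coordinates in a set $I_a$ with $|I_a|\le D$, and each coordinate belongs to at most $D$ of the sets $I_a$.
\end{defn}

Examples are the uniform measure on $[0,1]^m$ and nonlinear Lipschitz moving averages of finite range, suitably scaled. By Caffarelli's contraction theorem \cite{Ca}, so is any product of measures $e^{-V_i}dx$ on $\R^D$ with $\Hess V_i\ge\mathrm{Id}$, that is, satisfying $CD(1,\infty)$. Call $f$ \emph{regular} if it is $C^2$ with bounded first and second derivatives. These bounds do not enter the estimates.

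\begin{thm}\label{B}
Let $\mu$ be $D$-local and let $f$ be regular, with $\int|\nabla f|^2d\mu\le L^2$, $L>0$. Let $\delta>0$ satisfy
\[
\Big|\int\nabla f\,d\mu\Big|^2+\Big\|\int\Hess f\,d\mu\Big\|^2+\int\|(\Hess f)_-\|^2d\mu\le\delta,
\]
and set $\Lambda=\log(e+L^2/\delta)$. Then
\begin{equation}\label{var}
\Var_\mu(f)\le\frac{CL^2}{\Lambda}.
\end{equation}
If moreover $f$ is $L$-Lipschitz, then
\begin{equation}\label{tail}
\mu\Big(\Big|f-\int f\,d\mu\Big|\ge\frac{rL}{\sqrt\Lambda}\Big)\le Ce^{-cr},\qquad r\ge0.
\end{equation}
The constants $C,c>0$ depend only on $D$.
\end{thm}

For independent variables, nothing needs to be known about the second derivatives within each variable. Denote the first two Hoeffding components of $f(X_1,\dots,X_m)$ by
\[
f_i=\E[f|X_i]-\E f,\qquad f_{ij}=\E[f|X_i,X_j]-f_i-f_j-\E f .
\]

\begin{thm}\label{C}
Let $\mu$ be the law of independent vectors $X_1,\dots,X_m\in\R^D$, each of which is a $1$-Lipschitz image of $\gamma_D$. Let $f$ and $L$ be as in Theorem \ref{B}. Suppose that $\Hess f(x)$ becomes positive semidefinite when its diagonal blocks are replaced by $b_i(x)\,\mathrm{Id}$. Then the conclusions of Theorem \ref{B} hold for every positive
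\[
\delta\ge\sum_i\|f_i\|_{L^1}^2+\sum_{i<j}\|f_{ij}\|_{L^1}^2+\sum_i(\E b_i)^2 .
\]
\end{thm}

This applies to free energies $\beta^{-1}\log\int\exp(\beta\sum_ig_{i,z}(x_i))\,d\pi(z)$ with nonlinear, uniformly regular $g_{i,z}$. One takes for $b_i$ the trace of the Gibbs covariance of $\nabla g_{i,z}(x_i)$, multiplied by $\beta$. Such functions may be far from convex.

\begin{rem}
The following examples are understood up to smoothing.
\begin{enumerate}
\item The logarithm is optimal. Under $\gamma_n$, the function $f=\max_ix_i$ has variance of order $1/\log n$ and $|\E\nabla f|^2=1/n$. Its mean Hessian $A$ has diagonal entries $\E f/n$ and zero row sums, so $\|A\|^2=(\E f)^2/(n-1)$. Subtracting $\frac12\langle Ax,x\rangle$ gives an example with zero mean Hessian, so the dependence on the negative part is optimal too.
\item Theorem \ref{B} is false for general Lipschitz images of $\gamma_n$, so it cannot be obtained from the Gaussian case by transport alone. The map $u(y)=y\otimes y/(\sqrt2|y|)$ into symmetric matrices is $1$-Lipschitz. Let $f$ be the largest eigenvalue. Then $f\circ u=|y|/\sqrt2$ has variance tending to $1/4$. Yet $f$ is convex, $\E\nabla f=\mathrm{Id}/n$, and second order perturbation theory gives $0\le\E\Hess f\le Cn^{-3/2}\mathrm{Id}$. Hence $\delta=C/n$ is admissible.
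\end{enumerate}
\end{rem}

Two consequences for spin glasses follow. The models are defined in Section 5.

\begin{prop}\label{ising}
Consider $N$ Ising spins with Hamiltonian $\sum_{e\in\mathcal E}J_eX_e\prod_{v\in e}\sigma_v$, where $\mathcal E$ is any family of distinct nonempty sets and the $J_e\neq0$ are deterministic. Let the $X_e$ be independent images of $\gamma_1$ under odd, nondecreasing, $1$-Lipschitz maps, with $\E|X_e|\ge\kappa>0$. Then the free energy at any temperature and the ground state energy satisfy \eqref{var} and \eqref{tail} with
\[
L^2=\sum_eJ_e^2,\qquad\Lambda=\log\Big(e+\frac{L^2}{N\max_eJ_e^2}\Big),
\]
and with constants depending only on $\kappa$.
\end{prop}

\begin{prop}\label{gauge}
For the gauge glass with uniform phases on any simple graph with $N$ vertices and $m\ge1$ edges, the free energy at any temperature and the ground state energy satisfy \eqref{var} and \eqref{tail} with $L^2=m$, $\Lambda=\log(e+m/N)$ and universal constants.
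\end{prop}

The closest general tools are Talagrand's $L^1$--$L^2$ inequality \cite{Ta,CL}, its second order version \cite{T2}, and the Benjamini--Kalai--Schramm theorem \cite{BKS,KMS}. They need partial derivatives that are much smaller in $L^1$ than in $L^2$. The first derivatives of an Ising ground state energy, for instance, have constant modulus. The use of the second Hermite level as a substitute for influences appears, for Gaussian convex sets, in the work of De, Nadimpalli and Servedio \cite{DNS}. Tails of the form \eqref{tail} were obtained for stationary Gaussian maxima in \cite{T3}.

For the Sherrington--Kirkpatrick (SK) free energy, the bound $N/\log N$ is due to Chatterjee \cite{Ch}, and Chen and Lam \cite{ChL} treated non-Gaussian couplings. Much more is now known for the Gaussian SK model \cite{DH,AL,OA}, and we do not improve on those results. The interest of Proposition \ref{ising} is that it holds on every hypergraph. In that generality it is sharp.

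Section 2 collects the tools. Section 3 proves the one-sided inequality on Gaussian space and on the discrete cube. Section 4 transfers it from the cube to local measures, and Section 5 treats the spin glasses.

\section{Framework and tools}

Throughout, $C$ and $c$ are positive constants that may change from line to line.

\subsection{Semigroup and Gamma calculus}
We refer to \cite{BGL}. For the Ornstein--Uhlenbeck semigroup, $\Gamma(f)=|\nabla f|^2$, $\Gamma_2(f)=\|\Hess f\|^2+|\nabla f|^2$ and $\nabla P_t=e^{-t}P_t\nabla$. Let $W_j$ be the squared norm of the Hermite component of degree $j$ of $f$. Then
\begin{gather*}
\Var_{\gamma_n}(P_tf)=\sum_{j\ge1}e^{-2jt}W_j,\qquad\int|\nabla f|^2d\gamma_n=\sum_{j\ge1}jW_j,\\
\Psi(t):=\int(\Gamma_2-\Gamma)(P_tf)\,d\gamma_n=\sum_{j\ge2}j(j-1)e^{-2jt}W_j .
\end{gather*}
Termwise integration shows that \eqref{Tan} is an equality for $\psi=\Psi$.

A function $G$ on $\{-1,1\}^n$ is identified with the multilinear polynomial $\sum_S\widehat G(S)\prod_{i\in S}x_i$, whose Hessian has zero diagonal. In that setting $W_j=\sum_{|S|=j}\widehat G(S)^2$.

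\subsection{Classical inequalities}
In both settings, hypercontractivity gives $\|G\|_{L^4}^2\le\sum_{j\ge0}3^jW_j$ (cf. \cite{OD}). If $\xi$ is a standard Gaussian or Rademacher vector and the $M_k$ are symmetric matrices, then (cf. \cite[Sections 3 and 4]{Tr})
\begin{equation}\label{tropp}
\E\tr\exp\Big(\sum_k\xi_kM_k\Big)\le\tr\exp\Big(\frac12\sum_kM_k^2\Big).
\end{equation}
We also use Gaussian concentration and the Gaussian $L^1$ Poincar\'e inequality $\E|g-\E g|\le C\,\E|\nabla g|$. Finally, $\|M_-\|$ is the distance from $M$ to the positive semidefinite cone, so it is a convex function of $M$.

\subsection{From one time to superconcentration}

\begin{lem}\label{one}
Let $\int|\nabla F|^2d\gamma_n\le L^2$ and $\Lambda\ge1$. Assume that $\Var(P_{t_*}F)\le C_*L^2e^{-c_*\Lambda}$ for some $t_*\ge1$. Then $F$ satisfies \eqref{var} under $\gamma_n$, and also \eqref{tail} if it is $L$-Lipschitz. The constants depend only on $t_*,C_*,c_*$.
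\end{lem}

\begin{proof}
Split the Hermite expansion at degree $p=c_*\Lambda/(4t_*)$. For $0\le s\le1$,
\[
\Var(P_sF)\le C_*L^2e^{-c_*\Lambda/2}+\frac{L^2e^{-2ps}}{p}\le\frac{CL^2}{\Lambda}e^{-cs\Lambda}.
\]
The case $s=0$ is \eqref{var}. Inequality \eqref{tail} is trivial for $r\le1$, and follows from Gaussian concentration for $r\ge\Lambda$. Otherwise put $s=r/\Lambda$ and $Y=e^{-s}Y'+\sqrt{1-e^{-2s}}\,Y''$, with $Y',Y''$ independent standard Gaussian vectors. Concentration in $Y''$ gives
\[
\Prob\Big(|F(Y)-P_sF(Y')|\ge\frac{rL}{2\sqrt\Lambda}\Big)\le2e^{-r/16}.
\]
By Chebyshev's inequality, $|P_sF(Y')-\E F|$ exceeds the same threshold with probability at most $Ce^{-cr}$.
\end{proof}

\section{One-sided inverse curvature inequality}

In this section all constants are universal. The aim is the following estimate.

\begin{prop}\label{key}
Let either $\nu=\gamma_n$ and $G$ have two derivatives in $L^2(\nu)$, or $\nu$ be uniform on $\{-1,1\}^n$ and $G$ be multilinear. Set $h(t)=\sum_{j\ge2}j(j-1)t^{j-2}W_j$, so that $h(0)=\|\int\Hess G\,d\nu\|^2$ and $h(1)=\int\|\Hess G\|^2d\nu$. There is a universal $t_0\in(0,1)$ such that
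\[
h(t_0)^2\le C\,h(1)\Big(h(0)+\int\|(\Hess G)_-\|^2d\nu\Big).
\]
\end{prop}

As in \cite{T1}, we integrate a differential inequality. Ours involves $h$, $h'$ and $h''$, and comes from the next lemma.

\subsection{An inequality between three consecutive derivatives}

\begin{lem}\label{tensor}
Let $\xi$ be a standard Gaussian or Rademacher vector in $\R^n$, and let $H=H(\xi)$ be a square integrable symmetric $n\times n$ matrix. Assume that
\[
T_{ijk}=\E[H_{ij}\xi_k],\qquad U_{ijkl}=\E[H_{ij}(\xi_k\xi_l-\delta_{kl})]
\]
are symmetric in all their indices. Put $b^2=\E\|H\|^2$, $\eta^2=\E\|H_-\|^2$ and $\alpha=\|\E H\|+\eta$. Then, for every $R\ge1$,
\[
\|T\|\le\big(0.9\,\alpha\|U\|\big)^{1/2}+C\big(R\alpha+e^{-R^2/4}b\big).
\]
\end{lem}

It will be essential that $0.9<1$. Sorting the indices of a symmetric $3$-tensor by spectral scale is an idea that we borrow from stochastic localization (cf. \cite{Gu}).

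\begin{proof}
Note that $\|\E H_+\|\le\alpha$. Since $\Var\langle M\xi,\xi\rangle\le2\|M\|^2$, Bessel's inequality shows that replacing $H$ by $H_+$ changes $T$ by at most $\eta$ in norm, and $U$ by at most $\sqrt2\eta$. These facts, the identity $\E\,\xi\otimes\xi=\mathrm{Id}$ and \eqref{tropp} are invariant under a change of orthonormal basis. We may thus assume that
\[
\sum_{j,k}T_{ijk}T_{i'jk}=s_i^2\delta_{ii'},\qquad s_i\ge0.
\]
From now on we only use indices with $s_i>0$. Define the level $\ell(i)=\lfloor\log_2s_i\rfloor$ and
\[
X_{ijk}=T_{ijk}\,\mathbf 1\{\ell(k)\le\min(\ell(i),\ell(j))-10\}.
\]
The three cyclic permutations of $X$ have disjoint supports, so $3\|X\|^2\le\|T\|^2$.

\smallskip\noindent\emph{Step 1: two comparable levels.}
Let $V_l=\{i:l-10<\ell(i)\le l\}$. Every triple outside the three supports has two indices in a common $V_l$. Hence
\[
\|T\|^2-3\|X\|^2\le3\sum_l\E\langle H,M^l\rangle,\qquad M^l=\Big(\sum_kT_{ijk}\xi_k\Big)_{i,j\in V_l}.
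\]
With $\sigma_l=2^{l+1}$ we have $\E(M^l)^2\le\sigma_l^2\,\mathrm{Id}$. Apply \eqref{tropp} to $RM^l/\sigma_l$ and use $x_+^2\le e^x$. This gives
\[
\E\|(M^l-R\sigma_l\mathrm{Id})_+\|^2\le|V_l|\sigma_l^2e^{-R^2/2}.
\]
Denoting by $[\,\cdot\,]_l$ the submatrix on $V_l\times V_l$, we deduce that
\[
\E\langle H,M^l\rangle\le\sigma_l|V_l|^{1/2}\Big(R\|[\E H_+]_l\|+e^{-R^2/4}\|[H_+]_l\|_{L^2}+\|[H_-]_l\|_{L^2}\Big).
\]
Each index lies in ten sets $V_l$, and $\sum_l\sigma_l^2|V_l|\le C\|T\|^2$. By Cauchy--Schwarz,
\begin{equation}\label{step1}
\|T\|^2-3\|X\|^2\le C\|T\|\big(R\alpha+e^{-R^2/4}b\big).
\end{equation}

\smallskip\noindent\emph{Step 2: a test tensor for $X$.}
Let $N_{ii'}=\sum_{j,k}X_{ijk}X_{i'jk}$, $S=\mathrm{diag}(s_i)$ and $J=(N+S^2/100)^{1/2}$. Define
\[
Z_{ijk}=\sum_{i'}(J^{-1})_{ii'}X_{i'jk},\qquad Q_{jkj'k'}=\sum_iZ_{ijk}X_{ij'k'}=\sum_iX_{ijk}Z_{ij'k'}.
\]
From $J^{-1}(N+S^2/100)J^{-1}=\mathrm{Id}$ we get $\|J^{-1}S\|_{\rm op}\le10$ and
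\[
\|Q\|^2=\tr(J^{-1}NJ^{-1}N)\le\tr N=\|X\|^2 .
\]
Let $v$ be a vector and $v^{(l)}$ its restriction to level $l$. Write $m_{ij}=\min(\ell(i),\ell(j))$, so that $s_i\ge2^{m_{ij}}$ and
\[
s_i^{-1}\sum_kX_{ijk}v_k=\sum_{r\ge10}s_i^{-1}\sum_kT_{ijk}v_k^{(m_{ij}-r)} .
\]
As a matrix in $(i,j)$, the $r$-th term has squared norm at most $\sum_l4^{-l}4^{l-r+1}|v^{(l-r)}|^2=4^{1-r}|v|^2$. Summing over $r$ and applying $J^{-1}S$, we obtain
\begin{equation}\label{Z}
\sum_{i,j}\Big(\sum_kZ_{ijk}v_k\Big)^2\le\omega^2|v|^2,\qquad\omega=10\cdot2^{-8}<0.04 .
\end{equation}

We claim that the full symmetrization $Q^{\rm sym}$ of $Q$ satisfies
\begin{equation}\label{sym}
\|Q^{\rm sym}\|\le\big(\tfrac1{12}+\omega^2\big)^{1/2}\|X\|\le0.292\,\|X\|.
\end{equation}
Indeed, $\|Q^{\rm sym}\|^2$ is the average of $\langle Q,Q^\pi\rangle$ over the $24$ permutations $\pi$ of the four slots. Represent $Q$ by the two arrows $j\to k$ and $j'\to k'$ between slots, and $Q^\pi$ by the permuted arrows. On the support of either tensor, the level strictly decreases along its arrows.

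Two permutations preserve the set of arrows, and each contributes $\|Q\|^2$. If the four arrows contain a directed cycle, then $\langle Q,Q^\pi\rangle=0$. This covers the other permutations that preserve the pairing of the slots.

In the remaining cases the arrows form a square that is not a directed cycle, with those of $Q$ on opposite sides. Then some head $p$ of $Q$ and some head $p'$ of $Q^\pi$ are opposite corners. To see this, suppose first that the heads of $Q$ are adjacent. The arrow of $Q^\pi$ joining the other two corners then provides $p'$. If the heads of $Q$ are opposite, one of them is also a head of $Q^\pi$, since the cycle is not directed.

Write $Q$ with its factor $Z$ on the arrow ending at $p$, and $Q^\pi$ with its factor $Z$ on the arrow ending at $p'$. In $\langle Q,Q^\pi\rangle$, the sum over the index at $p$ contracts the third index of a factor $Z$ with a factor $X$. By \eqref{Z}, the resulting $4$-tensor has norm at most $\omega\|X\|$. The same holds at $p'$ for the other two factors. Thus $|\langle Q,Q^\pi\rangle|\le\omega^2\|X\|^2$, and \eqref{sym} follows.

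\smallskip\noindent\emph{Step 3: positivity.}
Let $y_i$ be the $i$-th column of $J^{1/2}$, and let $z_i$ be the random vector with coordinates $(z_i)_k=\sum_{i',j}(J^{-1/2})_{ii'}X_{i'jk}\xi_j$. Then
\begin{align*}
\sum_i\E\langle H_+y_i,z_i\rangle&=\sum_{i,j,k}X_{ijk}\E[(H_+)_{ik}\xi_j]\ge\|X\|^2-\eta\|X\|,\\
\sum_i\E\langle H_+y_i,y_i\rangle&=\langle\E H_+,J\rangle\le\alpha\|J\|,\\
\sum_i\E\langle H_+z_i,z_i\rangle&\le\langle U,Q\rangle+\sqrt2\eta\|Q\|+\sum_{k,k'}\E(H_+)_{kk'}\sum_{i,j}Z_{ijk}X_{ijk'}\\
&\le\|X\|\big(0.292\|U\|+2\alpha\big).
\end{align*}
The last line uses the symmetry of $U$, \eqref{sym} and \eqref{Z}. As $H_+\ge0$, the first sum is at most the geometric mean of the other two. Moreover $\|X\|\le\|T\|/\sqrt3$ and $\|J\|^2=\|X\|^2+\|T\|^2/100$, so $9\|J\|\|X\|\le3.05\|T\|^2$. Since $3.05\times0.292<0.9$,
\[
3\|X\|^2\le\|T\|\Big(\big(0.9\,\alpha\|U\|\big)^{1/2}+C\alpha\Big).
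\]
Adding \eqref{step1} proves the lemma.
\end{proof}

\subsection{The differential inequality}

\begin{proof}[Proof of Proposition \ref{key}]
By approximation we may assume that $G$ is a polynomial. Put $b^2=h(1)$, which we may assume positive, and $\eta^2=\int\|(\Hess G)_-\|^2d\nu$. Fix $t\in[0,1/4]$ and let $\xi,\xi',\xi''$ be independent with law $\nu$. In the Gaussian case put $\zeta=\sqrt t\,\xi'+\xi/2+\sqrt{3/4-t}\,\xi''$. On the cube, let $\zeta$ consist of conditionally independent signs with mean vector $\sqrt t\,\xi'+\xi/2$. In both cases $\zeta$ has law $\nu$.

For fixed $\xi'$, apply Lemma \ref{tensor} to $H(\xi)=\E[\Hess G(\zeta)|\xi,\xi']$. The corresponding tensors are
\[
\E_\xi H=\E[\nabla^2G(\zeta)|\xi'],\qquad T=\tfrac12\E[\nabla^3G(\zeta)|\xi'],\qquad U=\tfrac14\E[\nabla^4G(\zeta)|\xi'].
\]
They are symmetric. Since $h(t)=\sum_j\frac{t^j}{j!}\|\int\nabla^{j+2}G\,d\nu\|^2$, their mean squared norms are $h(t)$, $h'(t)/4$ and $h''(t)/16$. Jensen's inequality gives $\E\|H\|^2\le b^2$ and $\E\|H_-\|^2\le\eta^2$. Taking $L^2$ norms in $\xi'$, we find
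\[
\sqrt{h'}\le\Big(0.9(\sqrt h+\eta)\sqrt{h''}\Big)^{1/2}+C\big(R(\sqrt h+\eta)+e^{-R^2/4}b\big).
\]
Set $g=h+10^3\eta^2+e^{-R^2/2}b^2$. Then $(\sqrt h+\eta)^2\le1.001\,g$, so for a universal $C_0\ge1$,
\[
g'\le0.95\sqrt{gg''}+C_0R^2g\qquad\text{on }[0,1/4].
\]
For $y=g'/g$ this reads $y\le0.95\sqrt{y'+y^2}+C_0R^2$. Wherever $y\ge100C_0R^2$, it gives
\[
y'\ge\big((0.99/0.95)^2-1\big)y^2\ge y^2/12 .
\]
If this threshold were reached in $[0,1/8]$, then $y$ would blow up within a further time $12/100<1/8$. This is impossible, so $y\le100C_0R^2$ on $[0,1/8]$.

Let $t_0=1/(400C_0)$ and $a^2=h(0)+\eta^2\le2b^2$. We have shown that
\[
h(t_0)\le e^{R^2/4}g(0)\le10^3e^{R^2/4}a^2+e^{-R^2/4}b^2 .
\]
Choose $e^{R^2/4}=2b/a$, which gives $R\ge1$, or let $R\to\infty$ if $a=0$.
\end{proof}

\subsection{Proof of Theorem \ref{A}}
The function $q(t)=e^{4t}\Psi(t)=\int\|P_t\Hess f\|^2d\gamma_n$ is nonincreasing and log-convex. (Log-convexity is also used in \cite[Section 3]{T1}.) For $r\ge0$, apply Proposition \ref{key} to $G=e^{2(r+1)}P_{r+1}f$, whose Hessian is $P_{r+1}\Hess f=e^2P_r(\Hess P_1f)$. With $t_1=1+\frac12\log(1/t_0)$, Jensen's inequality gives
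\begin{equation}\label{q}
q(r+t_1)^2\le C\delta\,q(r+1)\le C\delta\,q(r).
\end{equation}
Take $c=1/(2t_1)$. By log-convexity for $v\le1$, and then by monotonicity for $v\geq 1$,
\[
q(r+v)\le q(r)^{1-\theta(v)}(C\delta)^{\theta(v)}.
\]
Since $q(r)\le e^{4r}\psi(r)$, this gives $\Psi\le\psi_\delta$ and proves (1).

For (2), let $F$ be $f$ minus its Hermite component of degree one. As $q(1)\le CL^2$, inequality \eqref{q} with $r=0$ gives $\Var(P_{t_1}F)\le q(t_1)\le CL\sqrt\delta$. This variance is also at most $L^2$. Lemma \ref{one} with $\Lambda=\log(e+L^2/\delta)$ concludes the proof. \qed

\section{Variance bounds for local measures}

Let $\mu$ be the image of $\gamma_n$ under $u$, as in the definition. Let $Y$ have law $\gamma_n$, let $f$ be regular and put $F=f\circ u$, so that $\int|\nabla F|^2d\gamma_n\le L^2$. Constants may now depend on $D$. The gradient $\nabla f$ and the matrix $H=\Hess f$ are evaluated at $u(Y)$.

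The Hessian of $F$ involves the second derivatives of $u$, about which we know nothing. We therefore associate with $F$ a family of functions on discrete cubes whose Hessians do not involve them.

\subsection{Reduction to the discrete cube}
Call two distinct coordinates \emph{neighbours} if they lie in a common $I_a$. Each coordinate has at most $D^2$ neighbours. For $B\subset\{1,\dots,n\}$, let $\bar B$ be $B$ together with its neighbours, and let $B^+=\{a:I_a\cap B\ne\emptyset\}$.

Fix $k\in\N^n$, where $\N=\{0,1,\dots\}$. The connected components of $\{i:k_i>0\}$ are called \emph{blocks}. The sets $B^+$ of distinct blocks are disjoint, and $\bar B$ meets no block other than $B$. With $\Phi$ the Gaussian distribution function, put
\[
\varphi_B(y)=\prod_{i\in B}\tfrac12\cos\big(\pi k_i\Phi(y_i)\big),\qquad\tau_B=\int_0^\infty\nabla P_t\varphi_B\,dt,\qquad w_B=(du)\,\tau_B,
\]
where $du$ is the Jacobian matrix of $u$. The $\varphi_B$ are independent and centered, with $|\varphi_B|\le2^{-|B|}$. From $|\nabla P_t\varphi|\le(e^{2t}-1)^{-1/2}\|\varphi\|_\infty$ we get $|w_B|\le2^{1-|B|}$. The vector $w_B$ is supported on $B^+$ and depends only on $y_{\bar B}$. Gaussian integration by parts in $y_B$ gives
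\begin{equation}\label{ibp}
\E[\varphi_BFZ]=\E[\langle w_B,\nabla f\rangle Z],\qquad\E[\varphi_B\langle v,\nabla f\rangle]=\E\langle v,Hw_B\rangle
\end{equation}
for every bounded scalar $Z$ and bounded vector $v$ that do not depend on $y_B$. For signs $\varepsilon$ indexed by the blocks, define
\[
G(\varepsilon)=\E\Big[F\prod_B(1+\varepsilon_B\varphi_B)\Big],\qquad\text{so that}\qquad\widehat G(S)=\E\Big[F\prod_{B\in S}\varphi_B\Big].
\]

\begin{prop}\label{transfer}
Let $\Delta>0$. Assume that for every $k\in\N^n$ there is an integrable positive semidefinite $m\times m$ matrix $K=K(Y)$ such that
\begin{equation}\label{hyp}
\sum_{1\le|S|\le2}\widehat G(S)^2+\sum_B\big(\E\langle w_B,Kw_B\rangle\big)^2+\sum_{B\ne B'}\E\big[\langle w_B,(H-K)w_{B'}\rangle^2\big]\le\Delta .
\end{equation}
Then $\Var(P_{t_2}F)\le CL^2\min(1,\Delta/L^2)^{1/96}$, where $t_2\ge1$ depends only on $D$.
\end{prop}

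To return from the cubes to $F$, we need to compare the Hermite basis with the orthonormal basis $e_0=1$, $e_p=\sqrt2\cos(\pi p\Phi)$ of $L^2(\gamma_1)$.

\begin{lem}\label{cos}
For every $c_1>0$ there is $t\ge1$ such that every centered $g\in L^2(\gamma_1)$ satisfies $\|P_tg\|_{L^2}^2\le c_1\sum_{p\ge1}p^{-1/8}\langle g,e_p\rangle^2$.
\end{lem}

\begin{proof}
Let $h_j$ be the normalized Hermite polynomial of degree $j\ge1$. Given $M\ge1$, put $R^2=\log M$. Let $g_1$ equal $h_j$ on $[-R,R]$, extended continuously by constants. In the variable $\Phi(y)\in[0,1]$, the Dirichlet integral of $g_1$ is
\[
\sum_p\pi^2p^2\langle g_1,e_p\rangle^2=\int_{-R}^R\frac{h_j'(y)^2}{\Phi'(y)}\,dy\le2\pi jM .
\]
By Poincar\'e's inequality and hypercontractivity,
\[
\Var(h_j-g_1)\le\|h_j'\|_{L^4}^2\,\gamma_1(|y|>R)^{1/2}\le j3^{j-1}M^{-1/4}.
\]
Hence $\sum_{p\ge M}\langle h_j,e_p\rangle^2\le C4^jM^{-1/4}$. Summing over dyadic $M$ gives $\sum_pp^{1/8}\langle h_j,e_p\rangle^2\le C4^j$. By Cauchy--Schwarz, $\langle g,h_j\rangle^2\le C4^j\sum_pp^{-1/8}\langle g,e_p\rangle^2$. Multiply by $e^{-2jt}$, sum over $j\ge1$ and take $t$ large.
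\end{proof}

\begin{proof}[Proof of Proposition \ref{transfer}]
We may assume that $\Delta\le L^2$. Fix $k$. The products $\prod_{B\in S}\varphi_B$ are orthogonal, with norm at most $2^{-|S|}$. Hence $\sum_{S\ne\emptyset}4^{|S|}\widehat G(S)^2\le\Var(F)\le L^2$. By hypercontractivity on the cube,
\begin{equation}\label{four}
\sum_{B\ne B'}\|\partial_B\partial_{B'}G\|_{L^4}^2\le\sum_S|S|^23^{|S|}\widehat G(S)^2\le CL^2 .
\end{equation}

\smallskip\noindent\emph{Step 1: the negative part of $\Hess G$.}
Let $\E^\varepsilon$ denote expectation in $Y$ under the probability density $\prod_B(1+\varepsilon_B\varphi_B)$. Its average over uniform $\varepsilon$ is $\E$. Put $\tilde w_B=w_B/(1+\varepsilon_B\varphi_B)$. By \eqref{ibp},
\[
\partial_B\partial_{B'}G(\varepsilon)=\E^\varepsilon\langle\tilde w_B,H\tilde w_{B'}\rangle,\qquad B\ne B'.
\]
The matrix $M_{BB'}(\varepsilon)=\E^\varepsilon\langle\tilde w_B,K\tilde w_{B'}\rangle$ is positive semidefinite. Write $d_B=\E\langle w_B,Kw_B\rangle$. Since $1+\varepsilon_B\varphi_B\ge1/2$, averaging over $\varepsilon$ and using Jensen's inequality gives
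\[
\E M_{BB}\le4d_B,\qquad\sum_{B\ne B'}\E(M_{BB'}-\partial_B\partial_{B'}G)^2\le16\Delta .
\]
The diagonal is controlled only in $L^1$, so we truncate it. For $\lambda>0$, let $\chi_B=\mathbf 1\{M_{BB}\le d_B/\lambda\}$. Then $\Prob(\chi_B=0)\le4\lambda$ and $\E(\chi_BM_{BB})^2\le4d_B^2/\lambda$. The matrix $(\chi_B\chi_{B'}M_{BB'})$ is still positive semidefinite. Comparing $\Hess G$ with it, and using Cauchy--Schwarz and \eqref{four} on the removed entries, we get
\[
\E\|(\Hess G)_-\|^2\le C\big(\Delta+\Delta/\lambda+\sqrt\lambda\,L^2\big).
\]
For $\lambda=(\Delta/L^2)^{2/3}$ this is at most $CL^2(\Delta/L^2)^{1/3}$. In the notation of Proposition \ref{key}, $h(0)\le2\Delta$ and $h(1)\le CL^2$. That proposition, together with \eqref{hyp} for $|S|=1$, yields
\begin{equation}\label{cube}
\sum_{S\ne\emptyset}t_0^{|S|}\widehat G(S)^2\le CL^2(\Delta/L^2)^{1/6}.
\end{equation}

\smallskip\noindent\emph{Step 2: averaging over $k$.}
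Let the $k_i$ be independent, with $\Prob(k_i=0)=1/2$ and $\Prob(k_i=j)=3/(\pi^2j^2)$ for $j\ge1$. Let $F_p$, $p\in\N^n$, be the coefficients of $F$ in the basis $\bigotimes_ie_{p_i}$. Fix $p\ne0$, with support $I$. The event that $k=p$ on $\bar I$ has probability at least $\prod_{i\in I}3\cdot2^{-D^2}/(\pi^2p_i^2)$. On this event $I$ is the union of a set $S$ of at most $|I|$ blocks, and $\widehat G(S)^2=8^{-|I|}F_p^2$. For a given $k$, different $p$ give different $S$. Averaging \eqref{cube}, we obtain for some $c_0=c_0(D)>0$
\[
\sum_{p\ne0}F_p^2\prod_{i:p_i>0}\frac{c_0}{p_i^2}\le CL^2(\Delta/L^2)^{1/6}.
\]
Since $\sum_{p\ne0}F_p^2\le L^2$, H\"older's inequality gives
\begin{equation}\label{holder}
\sum_{p\ne0}F_p^2\prod_{i:p_i>0}c_0^{1/16}p_i^{-1/8}\le CL^2(\Delta/L^2)^{1/96}.
\end{equation}
Let $\mathcal K$ be the operator on $L^2(\gamma_1)$ with $\mathcal Ke_0=e_0$ and $\mathcal Ke_j=c_0^{1/16}j^{-1/8}e_j$ for $j\geq 1$. Lemma \ref{cos} provides $t_2$ such that $0\le P_{2t_2}\le\mathcal K$. This operator inequality passes to tensor powers. Hence the left-hand side of \eqref{holder} is at least $\Var(P_{t_2}F)$.
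\end{proof}

\subsection{Proof of Theorem \ref{B}}
If $\delta>L^2$, then $\Lambda\le2$ and Lemma \ref{one} applies trivially. Assume that $\delta\le L^2$. We check \eqref{hyp} with $K=H_+$ and $\Delta=CL\sqrt\delta$. Proposition \ref{transfer} and Lemma \ref{one} then give the theorem.

The $w_B$ have disjoint supports and length at most $1$. So the third sum in \eqref{hyp} is at most $\E\|H_-\|^2\le\delta$.

Next put $\alpha_a=\E(H_++H_-)_{aa}=\E H_{aa}+2\E(H_-)_{aa}$. Then $\sum_a\alpha_a^2\le8\delta$ and $\E|H_{aa'}|\le(\alpha_a+\alpha_{a'})/2$. The sets $B^*=(\bar B)^+$ satisfy $|B^*|\le C|B|$, and each index $a$ lies in at most $C$ of them. Therefore the numbers
\[
z_B=2^{-|B|}|B^*|\sum_{a\in B^*}\alpha_a\qquad\text{satisfy}\qquad\sum_Bz_B^2\le C\delta .
\]
As $\E\langle w_B,H_+w_B\rangle\le Cz_B$, the second sum in \eqref{hyp} is at most $C\delta$.

It remains to bound the first sum. Let $m_B=\E w_B$ and $v_B=w_B-m_B$. Let $r_B$ be the restriction to $B^+$ of the vector $\nabla f-\E[\nabla f\,|\,Y_i,\ i\notin\bar B]$. Then $\sum_B\|r_B\|_{L^2}^2\le L^2$. The $L^1$ Poincar\'e inequality in $y_{\bar B}$ gives
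\[
2^{-|B|}\|r_B\|_{L^1}\le C2^{-|B|}\sum_{a\in B^+}\sum_{a'\in B^*}\E|H_{aa'}|\le Cz_B .
\]
Let $\mathcal Z_B$ consist of the constant $1$ and the functions $\varphi_{B'}$, $B'\ne B$. These do not depend on $y_{\bar B}$, while $v_B$ is a centered function of $y_{\bar B}$. Thus $\E[\langle v_B,\nabla f\rangle Z]=\E[\langle v_B,r_B\rangle Z]$ for $Z\in\mathcal Z_B$. By independence, $\|\sum_Za_ZZ\|_{L^4}^2\le C\sum_Za_Z^2$. Duality and H\"older's inequality now give
\begin{equation}\label{rest}
\sum_{Z\in\mathcal Z_B}\big(\E[\langle v_B,\nabla f\rangle Z]\big)^2\le C\|\langle v_B,r_B\rangle\|_{L^{4/3}}^2\le C2^{-|B|}\|r_B\|_{L^1}\|r_B\|_{L^2}.
\end{equation}
The sum of \eqref{rest} over $B$ is at most $CL\sqrt\delta$. Since $\widehat G(\{B\})=\langle m_B,\E\nabla f\rangle+\E\langle v_B,\nabla f\rangle$, this settles the terms with $|S|=1$.

For $|S|=2$, consider the matrices $N^w_{BB'}=\E\langle w_B,Hw_{B'}\rangle$ and $N^v_{BB'}=\E\langle v_B,Hv_{B'}\rangle$. For $B\ne B'$, \eqref{ibp} gives $\widehat G(\{B,B'\})=N^w_{BB'}$ and
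\[
(N^w+N^v)_{BB'}=\langle m_B,(\E H)m_{B'}\rangle+\E[\langle v_B,\nabla f\rangle\varphi_{B'}]+\E[\langle v_{B'},\nabla f\rangle\varphi_B].
\]
The diagonal entries of $N^w+N^v$ are at most $Cz_B$ in absolute value. By \eqref{rest}, $\|N^w+N^v\|^2\le CL\sqrt\delta$. Replacing $H$ by $H_+$ makes both matrices positive semidefinite and changes them by at most $C\sqrt\delta$ in norm. Positive semidefinite matrices satisfy $\|M\|\le\|M+M'\|$. Hence $\|N^w\|^2\le CL\sqrt\delta$, as required. \qed

\subsection{Proof of Theorem \ref{C}}
Write $X_i$ as a $1$-Lipschitz function of its own group of $D$ Gaussian coordinates, and take each $I_a$ to be the whole corresponding group. Every block then lies in one group, and distinct blocks lie in distinct groups. Let $K$ be the modified Hessian. The third sum in \eqref{hyp} vanishes. If $B$ and $B'$ lie in the groups $i\ne j$, then
\begin{gather*}
0\le\E\langle w_B,Kw_B\rangle\le\E b_i,\qquad|\widehat G(\{B\})|=|\E[f_i\varphi_B]|\le\|f_i\|_{L^1},\\
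|\widehat G(\{B,B'\})|=|\E[f_{ij}\varphi_B\varphi_{B'}]|\le\|f_{ij}\|_{L^1}.
\end{gather*}
So \eqref{hyp} holds with $\Delta=\delta$. Proposition \ref{transfer} and Lemma \ref{one} conclude the proof. \qed

\section{Applications to spin glasses}

Given a Hamiltonian $\mathcal H_x$ depending on the disorder $x$, and the uniform probability measure $\pi$ on configurations, the free energy at inverse temperature $\beta>0$ is
\[
f(x)=\frac1\beta\log\int e^{\beta\mathcal H_x}\,d\pi .
\]
We write $\langle\cdot\rangle$ for Gibbs averages. As $\beta\to\infty$, $f$ converges in $L^2$ to the ground state energy $\max\mathcal H_x$. Our constants do not depend on $\beta$, so it suffices to treat $\beta<\infty$. In that case $f$ is regular in both models.

\subsection{Ising models on hypergraphs}
Here $\mathcal H_x(\sigma)=\sum_eJ_ex_e\sigma_e$, where $\sigma\in\{-1,1\}^N$ and $\sigma_e=\prod_{v\in e}\sigma_v$.

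\begin{proof}[Proof of Proposition \ref{ising}]
Write $X_e=u_e(Y_e)$. The function $f$ is convex and $|\partial_ef|\le|J_e|$. As $\partial_ef$ is nondecreasing in $x_e$,
\[
\rho_e:=\E[\sign(Y_e)\partial_ef]=\E\big|\partial_ef-(\partial_ef)_{x_e=0}\big|\in[0,|J_e|].
\]
Given the other variables, $|X_e|$ and the odd part of $\partial_ef$ evaluated at $|X_e|$ are both nondecreasing functions of $|Y_e|$. Chebyshev's association inequality gives $\kappa\rho_e\le\E[X_e\partial_ef]$. Each $\mathcal H_X(\sigma)$ is a centered $L$-Lipschitz function of $Y$, so
\[
\kappa\sum_e\rho_e\le\E\langle\mathcal H_X\rangle\le\E\max\mathcal H_X\le L\sqrt{2N\log2}.
\]
Hence $\rho^2:=\sum_e\rho_e^2\le L^2\min\big(1,\,2\sqrt N\max_e|J_e|/(\kappa L)\big)$. By Proposition \ref{transfer} and Lemma \ref{one}, it suffices to check \eqref{hyp} with $D=1$, $K=H$ and $\Delta=CL\rho$.

The blocks are singletons, $w_e=u_e'\tau_e$, and $\tau_e(y)\Phi'(y)=\int_y^\infty\varphi_e\,d\gamma_1$. Thus $|\tau_e|\le\tau_*$, where $\tau_*$ is given by the same formula with the sign function in place of $\varphi_e$. It follows that
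\[
\E[w_e^2H_{ee}]\le\E[u_e'\tau_*H_{ee}]=\rho_e ,
\]
which bounds the second sum in \eqref{hyp}. The third sum vanishes.

For the first sum, note that each $\varphi_e$ is odd or even. For every configuration $\sigma$, the function $F$ is invariant under $(y_e)\mapsto(\sigma_ey_e)$. Since the sets in $\mathcal E$ are distinct and nonempty, any two of the signs $\sigma_e$ can be prescribed freely. Therefore $\widehat G(S)=0$ whenever $|S|\le2$ and $S$ contains some $e$ with $\varphi_e$ odd. If $\varphi_e$ is even, then $w_e$ is odd, so $w_e=v_e$. By \eqref{ibp} and \eqref{rest}, the sets $S\ni e$ then contribute at most $C\|r_e\|_{L^1}\|r_e\|_{L^2}\le C\rho_e|J_e|$. The sum over $e$ is at most $CL\rho$.
\end{proof}

\begin{rem}
With $m$ unit weights, the variance bound is $Cm/\log(e+m/N)$. Take Gaussian couplings and all $m=2^N-1$ nonempty sets. Adding one independent standard Gaussian variable to the Hamiltonian yields $2^N$ independent energies of variance $2^N$, that is, the Random Energy Model. The ground state variance is then of order $2^N/N$ for large $N$, which matches the bound. Thus one inequality covers both models considered in \cite{T1}.
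\end{rem}

\subsection{The gauge glass}
Orient the edges of the graph arbitrarily. The configurations are $\vartheta\in(\R/2\pi\mathbb Z)^N$, the $X_e$ are independent and uniform on $[0,1]$, and
\[
\mathcal H_x(\vartheta)=\sum_ec_e,\qquad c_e=\cos(\vartheta_v-\vartheta_{v'}-2\pi x_e)\quad\text{for }e=(v,v').
\]
The free energy is periodic in $x$, so it is not convex unless it is constant.

\begin{proof}[Proof of Proposition \ref{gauge}]
We apply Theorem \ref{C}, with $X_e=\Phi(Y_e)$. The function $f$ is $2\pi\sqrt m$-Lipschitz. Both $f$ and the law of $X$ are invariant under $x_e\mapsto x_e+a_v-a_{v'}$ modulo $1$, for every $a\in\R^N$. Any two edges form a forest, so these maps act transitively on any two coordinates. Hence all Hoeffding components of orders one and two vanish.

The Hessian of $f$ is $\beta$ times the Gibbs covariance matrix of $(\partial_e\mathcal H_x)_e$, minus $4\pi^2\mathrm{diag}(\langle c_e\rangle)$. We may therefore take $b_e=\partial_e^2f+4\pi^2\langle c_e\rangle\ge0$. By periodicity, $\E b_e=4\pi^2\E\langle c_e\rangle\le4\pi^2$. Thus
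\[
\sum_e(\E b_e)^2\le C\,\E\langle\mathcal H_X\rangle\le C\,\E\max\mathcal H_X .
\]
The Hamiltonian is real affine in each of the complex numbers $\exp(\mathrm i\vartheta_v)$. Its maximum is therefore at most the maximum obtained by letting these numbers range over $\{\pm1\pm\mathrm i\}$. This leaves $4^N$ sums of $m$ independent centered terms bounded by $2$, so $\E\max\mathcal H_X\le C\sqrt{mN}$. Theorem \ref{C} applies with $\delta=C\sqrt{mN}$, and the resulting logarithm is comparable to $\log(e+m/N)$.
\end{proof}

\end{document}
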